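# Sharp Thresholds for Universal Testing of Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given one trajectory of a growing network and a candidate growth mechanism, we ask how far the true mechanism must be from the candidate for a test to detect the difference. Magner and Szpankowski gave a guarantee with polynomially small error when both models satisfy four structural conditions and their distortion exceeds the sum of their non-stationary sampling radii. We give a martingale test that needs one condition on the candidate and none on the attachment rule of the alternative. On $n$ vertices, it has error $O(e^{-c\varepsilon^6n})$ once the distortion along the trajectory exceeds a *reinforcement radius* by $\varepsilon n$. The coefficient of this radius and the exponent $\varepsilon^6n$ are both optimal. Against alternatives in which no vertex abruptly loses attractiveness, uniform attachment has radius zero and minimax separation of order $n^{5/6}$, while the preferential attachment tree has an exact testing threshold at distortion $0.320\ldots\times n$.

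## 1 Introduction

A growth model for a network specifies how each arriving vertex selects its neighbors. Inferences about an observed network often rest on such a model, so one would like to check it against the data. Usually only one trajectory is available. Each attachment distribution is then sampled a bounded number of times, and every sample may alter the distributions that follow. We study which departures from a candidate model can be detected in this situation.

**Related work.** Magner and Szpankowski [10] formulated the problem, introduced a distortion $d_n$ between models, and proposed a statistic $S$ based on non-stationary sampling. Their main theorem concerns two models $M_0,M_1$ from a class $\mathcal C$, recalled below. It asserts an error probability $O(n^{-\delta})$ provided that, for a constant $D>0$,
$$d_n(M_0,M_1)-\mathbb E_{M_0}[S_{M_0}]-\mathbb E_{M_1}[S_{M_1}]>Dn. \tag{1}$$
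The subtracted terms are the *sampling radii* of the two models. This is the closest earlier result, and we know of no subsequent improvement. Sharper tests for growing networks address particular alternatives, such as a change point in an affine attachment rule [2]. Testing with non-identically distributed samples [6] and estimation under drift [11] have been studied for independent samples, which excludes the feedback that matters here.

Several of our tools are classical. Collision counting for uniformity testing is due to Goldreich and Ron [7]. Testing sequential forecasts by martingale residuals appears in [13]. Our lower bounds perturb pairs of vertices by random signs, following Paninski [12]. That hidden heterogeneity can imitate reinforcement was discussed by Feller [4]; for preferential attachment it takes the form of the Pólya urn representation [1]. Our radius measures how far this imitation can go.

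**Our contributions.** Theorem 1 improves the main theorem of [10] in three respects.

- *Models.* The candidate need only change by $O(1/t)$ in total variation at time $t$, as every member of $\mathcal C$ does. The attachment rule of the alternative is arbitrary.
- *Separation.* One explicit radius replaces the two sampling radii. For uniform attachment it vanishes against a large class of alternatives. In contrast, (1) requires distortion above $n/2$ for this candidate with one edge per vertex, and cannot hold with two or more.
- *Error.* The error is exponentially small, uniformly in the alternative, and the margin may be as small as order $n^{5/6}$.

Theorem 2 shows that neither the coefficient of the radius nor the order of the error exponent can be improved, even within $\mathcal C$. Theorem 3 finds the exact threshold for a family of degree-based trees. Section 4 compares the two separation conditions, which are not nested for every pair of models.

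### 1.1 Organization of the paper

Section 2 sets up the problem, Section 3 presents the test and the theorems, and Section 4 contains the comparison with [10]. The theorems are proved in Appendix A.

## 2 Formal problem setting

We use the bounded-degree framework of [10]. Fix an integer $m\ge1$.

**Definition 1 (Model).** The graph $G_1$ is a single vertex with $m$ loops. At time $t\ge2$, vertex $t$ arrives with $\Gamma_t\in[m]$ edges, where $\Gamma_t$ is independent of the past. Their other endpoints are drawn independently from a distribution $\pi_t=(\pi_{t,v})_{v<t}$, which is a function of the labeled graph $G_{t-1}$.

The labeled graph determines its own history, so $\pi_t$ may depend on the whole past. Uniform attachment (UA) has $\Gamma_t=m$ and $\pi_{t,v}=1/(t-1)$. Preferential attachment (PA) has $\Gamma_t=m$ and $\pi_{t,v}=\deg_{t-1}(v)/(2m(t-1))$.

The class $\mathcal C$ of [10] imposes four conditions:

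1. $\pi_{t,v}$ depends on the graph only through a vertex statistic $Y_{t,v}$.
2. Boundedly many of these statistics change at each step.
3. $\pi_{t,t-1}=\Theta(1/t)$.
4. For constants $c_1>0$ and $0<c_2<1$, the increment $\pi_{t+1,v}-\pi_{t,v}$ is at most $c_1\pi_{t,v}/t$ if $v$ is not chosen at time $t$, and at most $c_2(1-\pi_{t,v})/t$ if it is.

We write $p_t$ and $q_t$ for the attachment distributions of the candidate $M_0$ and the alternative $M_1$, both evaluated on the observed graph. The laws of the two models are $\Pr_0$ and $\Pr_1$.

**Definition 2 (Realized distortion).** Let
$$D_n=\sum_{t=2}^n\Gamma_t\,d_{TV}(p_t,q_t),\qquad N=\sum_{t=2}^n\Gamma_t .$$

The distortion $d_n(M_0,M_1)$ of [10] is the expectation under $M_1$ of the summed total variation distances between the conditional laws of entire updates. Thus $d_n=\mathbb E_1D_n$ when $m=1$. For general $m$, we have $d_n\le\mathbb E_1D_n$ when the models agree on the laws of the $\Gamma_t$. We test the attachment rule, and not those laws.

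**Problem statement:** Given $M_0$ and $G_1,\dots,G_n$, a test accepts or rejects $M_0$. It should rarely reject under $M_0$. Under an unknown $M_1$, it should rarely accept a trajectory on which $D_n$ is large. Section 4 shows why a single-trajectory guarantee must refer to $D_n$ and not only to its mean.

**Example 1.** For PA with $m=1$, it is known [3, 9] that, for each $k\ge1$,
$$\frac1t\,|\{v:\deg_t(v)=k\}|\longrightarrow\frac4{k(k+1)(k+2)}\quad\text{almost surely}. \tag{2}$$
If $M_0$ is UA and $M_1$ is PA, then $d_{TV}(p_t,q_t)$ is the number of leaves of $G_{t-1}$ divided by $2(t-1)$. Hence $D_n/n\to1/3$ under $M_1$.

## 3 Main results

We begin with the intuition. If a vertex is drawn from $q_t$, the expected value of $q_t-p_t$ at that vertex exceeds its $p_t$-average by
$$\|q_t-p_t\|_2^2\ge4\,d_{TV}(p_t,q_t)^2/t.$$
So it pays to bet that recently chosen vertices will be chosen again more often than $M_0$ predicts. The bet can fail if $p$ catches up with $q$ at those vertices, as happens when $M_0$ rewards a choice more strongly than $M_1$ does.

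To define the bets, list the edges in order of arrival, ordering those of a single step uniformly at random. Edge $i$ joins vertex $t_i$ to an earlier vertex $U_i$. Put $P_i=p_{t_i}$. Functions on vertices are extended by zero to future vertices, products are pointwise, and $\mathbf 1_v$ is the indicator of $v$.

Fix $1\le\beta\le K$. A *$\beta$-scale* is a sequence of functions $\sigma_i$ on $[t_i-1]$, each computable before $U_i$ is seen, such that
$$\sigma_i(v)\ge\max\{1/t_i,\ P_i(v)/\beta\}. \tag{3}$$
Start from $g_1=b_1=0$. Set $w_i=(1-g_i)/(t_i\sigma_i)$ on $[t_i-1]$ if $t_i\ge K$, and $w_i=0$ otherwise. Then put
$$\tilde g_i=g_i+w_i\mathbf 1_{U_i},\qquad \tilde b_i=b_i+w_iP_i,\qquad (g_{i+1},b_{i+1})=\frac{t_i}{t_{i+1}+K}\,(\tilde g_i,\tilde b_i). \tag{4}$$
Here $g_i$ is a fading record of recent choices, and $b_i$ is the record that $M_0$ predicted. With $\phi_i=g_i-b_i$, our statistic is
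$$T_j=\sum_{i\le j}\big(\phi_i(U_i)-\langle P_i,\phi_i\rangle\big). \tag{5}$$
The scale *raises an alarm* if $\max_{j\le N}|T_j|\ge\beta n/K^2$.

> **Algorithm:** Test-Repeats$(n,M_0,K)$.
>
> Input: a trajectory $G_1,\dots,G_n$. Output: accept or reject.
>
> 1. For each $\beta\in\{1,2,4,\dots\}$ with $\beta\le K$, compute (4) and (5) with $\sigma_i=1/t_i+P_i/\beta$.
> 2. Reject if one of these scales raises an alarm. Otherwise accept.

To state the guarantee we need two definitions. Let $L\ge1$.

**Definition 3 (Slow and steady models).** A model is *$L$-slow* if $d_{TV}(\pi_{t+1},\pi_t)\le L/t$ for all $t$, on every trajectory. It is *$L$-steady* if always $\pi_{t+1,v}\ge(1-L/t)\pi_{t,v}$. It is *steady* if it is $L$-steady for some $L$.

Summing the increases allowed by conditions 3 and 4 shows that every model in $\mathcal C$ is $L$-slow for some $L$. Summing decreases shows that $L$-steady models are $L$-slow. A model is $L$-steady if it attaches in proportion to nondecreasing vertex weights whose total grows by a factor of at most $1+L/t$ at step $t$. UA, PA and their mixtures are $1$-steady.

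**Definition 4 (Reinforcement radius).** For $v<t$, let
$$x_{t,v}=\Big[(p_{t+1,v}-p_{t,v})-(q_{t+1,v}-q_{t,v})-\frac Lt\,(p_{t,v}+q_{t,v})\Big]_+ . \tag{6}$$
This is the amount by which $v$ gains more under $M_0$ than under $M_1$, beyond an allowance for gradual change. Set
$$J_n=\sum_{t=2}^{n-1}t\,\|x_t\|_1,\qquad \rho_n=\tfrac12\sqrt{NJ_n}.$$

**Example 2.** If $M_1$ is $L$-steady, then
$$x_{t,v}\le\big[p_{t+1,v}-(1+L/t)\,p_{t,v}\big]_+ . \tag{7}$$
For such alternatives, $\rho_n=0$ when $M_0$ is UA. When $M_0$ is PA and $\Gamma_t=m$, we have $t\|x_t\|_1\le1/2$, so $\rho_n\le N/\sqrt{8m}$.

The mixture $\gamma\,\mathrm{UA}+(1-\gamma)\,\mathrm{PA}$ has increments $-\pi_{t,v}/t+(1-\gamma)X_v/(2mt)$, where $X_v$ counts the edges that $v$ receives at time $t$. So $\rho_n=0$ for two mixtures whenever the alternative has the smaller $\gamma$.

**Theorem 1 (Distinguishability beyond the reinforcement radius).** *There are constants $C,c>0$, depending only on $m$ and $L$, with the following property. Let $M_0$ be $L$-slow, let $M_1$ be any model, let $0<\varepsilon\le1$, and let $K\ge C\varepsilon^{-2}$. Then Test-Repeats satisfies*
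$$\Pr_0[\text{reject}]\le Ce^{-cn/K^3},\qquad \Pr_1[\text{accept and }D_n\ge\rho_n+\varepsilon n]\le Ce^{-cn/K^3}.$$

Taking $K=C\varepsilon^{-2}$ gives errors $O(e^{-c'\varepsilon^6n})$. Taking $K=n^{1/4}$ gives vanishing errors without knowledge of $L$ or $\varepsilon$.

For the converse, define the *risk* of a test against a family of alternatives as $\Pr_0[\text{reject}]+\sup_{M_1}\Pr_1[\text{accept}]$.

**Theorem 2 (Optimality within $\mathcal C$).** *Let $m=1$ and $L=5$.*

*(a) Let $M_0$ be UA, $0<\varepsilon\le1/80$ and $n\ge100$. There is a family of $5$-steady models in $\mathcal C$, with $\rho_n=0$ and $D_n\ge\varepsilon n$ on every trajectory, against which every test has risk at least*
$$\max\Big\{1-\sqrt{\kappa/2},\ \tfrac12e^{-\kappa}\Big\},\qquad \kappa=48(4\varepsilon)^6n .$$

*(b) For each $\lambda\in[0,1)$ there are $\varepsilon>0$, a $5$-slow $M_0\in\mathcal C$, and a family of $5$-steady models in $\mathcal C$ such that $D_n\ge\lambda\rho_n+\varepsilon n$ on every trajectory for all large $n$, and yet every test has risk at least $1$.*

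In particular, the minimax separation for testing the UA tree against $5$-steady alternatives has order exactly $n^{5/6}$.

For an individual candidate, a tailored scale can do better than the universal ones. Let $m=1$. Let $f$ satisfy $f(1)=1$ and $0\le\nabla f(k)\le1$, where $\nabla f(k)=f(k+1)-f(k)$. Consider the candidate
$$p_{t,v}=\frac{f(\deg_{t-1}(v))}{Z_t},\qquad Z_t=\sum_{v<t}f(\deg_{t-1}(v)),$$
and define the observable quantities
$$s(k)=\sqrt{f(k)\nabla f(k)},\qquad r_t=\frac1{2Z_t}\sum_{v<t}s(\deg_{t-1}(v)),\qquad R_n=\sum_{t=2}^nr_t .$$

**Theorem 3 (Exact threshold for degree-based candidates).** *Let $M_0$ be this model, and let $0<\varepsilon\le1$.*

*(a) For $L\ge2$ there are $C,c>0$, depending only on $L$, such that the following holds for $K\ge C\varepsilon^{-2}$. A test depending only on $(f,\varepsilon,K)$ satisfies, for every $L$-steady $M_1$,*
$$\Pr_0[\text{reject}]\le Ce^{-cn/K^3},\qquad \Pr_1[\text{accept and }D_n\ge R_n+\varepsilon n]\le Ce^{-cn/K^3}.$$

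*(b) Suppose that $s$ is nondecreasing. For some $L=L(\varepsilon)$, the law $\Pr_0$ is a mixture of laws of $L$-steady models, each of which has $D_n\ge R_n-\varepsilon n$ on every trajectory for all $n\ge n(\varepsilon)$.*

Both parts apply to all mixtures of UA and PA, and to $f(k)=k^a$ with $1/2\le a\le1$. Call an alternative *$D$-far* if $\Pr_1[D_n\ge Dn]\to1$.

**Corollary 4.** *Let $M_0$ be PA with $m=1$, and let*
$$\rho^*=\sum_{k\ge1}\frac1{\sqrt k\,(k+1)(k+2)}=0.320\ldots$$
*If $D>\rho^*$, one sequence of tests has both errors tending to zero against every $D$-far steady model. If $D<\rho^*$, no sequence of tests does.*

### 3.1 Running time and sample complexity upper bounds

Suppose that each $p_t$, $t\le n$, can be computed in time $X(n)$. An update (4) takes $O(n)$ arithmetic operations, so Test-Repeats runs in time $O(nX(n)+n^2\log K)$ for fixed $m$. It does not need to simulate $M_0$.

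The counterpart of (1) in expectation is
$$\mathbb E_1[D_n-\rho_n]>Dn. \tag{8}$$
If $(D_n-\rho_n)/n$ concentrates about its mean, then (8) and Theorem 1 give vanishing error from one trajectory. In any case $D_n-\rho_n\le mn$, so (8) implies $\Pr_1[D_n-\rho_n\ge Dn/2]\ge D/(2m)$. For large $n$, therefore, $O((m/D)\log(1/\delta))$ independent trajectories give error at most $\delta$: reject if any of them is rejected.

## 4 Comparison with non-stationary sampling

The statistic $S_M$ of [10] sums, over uniformly random probe times $t$, the total variation distance between the update law of $M$ and an empirical law of the updates in a window starting at $t$. We take $n$ probes, which puts $S_M$ on the scale of $d_n$, and cut windows off at the last observed time $n$. Each term is at least the probability assigned to updates that never occur in $[t,n]$. This gives the following bounds.

- For UA with $m=1$, a vertex $v<t$ is never chosen in $[t,n]$ with probability $(t-2)/(n-1)$. The sampling radius is thus at least $(n-2)/2$. By Example 1, condition (1) fails even for UA against PA.
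- For UA with $m\ge2$, each update has probability at most $m!/(t-1)^m$, and at most $n$ updates occur. The sampling radius is $n-o(n)$, so (1) fails for every alternative when $n$ is large.
- For PA with $m=1$, a vertex of degree $k$ is never chosen in $[yn,n]$ with probability tending to $y^{k/2}$. By (2) and Fatou's lemma, the sampling radius divided by $n$ has lower limit at least $\sum_k\frac4{(k+1)(k+2)^2}=7-2\pi^2/3>0.42$.

Against $L$-steady alternatives, $\rho_n$ is zero in the first two cases and below $0.354n$ in the third. For these pairs, (8) is a weaker requirement than (1).

We do not claim this for every pair in $\mathcal C$. However, running both tests and rejecting when either does retains all the power of the test of [10], at an exponentially small cost in false rejections. We also do not cover those candidates that satisfy only the tail bound offered in [10] as a substitute for conditions 3 and 4, unless they are slow.

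Finally, expected distortion alone cannot give a single-trajectory guarantee on $\mathcal C$. For $t\ge3$, let $M_0$ choose a uniform vertex with probability $\eta$, and otherwise choose vertex 1 or 2 with equal probabilities. Let $M_1$ be the same, except that these last probabilities become $0.6$ and $0.4$ for $t\ge4$ if vertex 3 chose vertex 1. Both models lie in $\mathcal C$, both sampling radii are at most $(\eta+o(1))n$, and $d_n\sim(1-\eta)n/20$. So (1) holds for small $\eta$. But the two laws coincide on an event of probability $1/2$, so every test has risk at least $1/2$. Read literally, the theorem of [10] thus needs an additional concentration hypothesis. Stating Theorem 1 in terms of $D_n$ avoids this.

## Appendix A. Proofs

Both upper bounds come from one proposition: if a scale raises no alarm, then a truncated chi-square divergence between the models is bounded by a weighted sum of the $x_{t,v}$. We prove it by telescoping a recursion for the conditional drift of $T_j$. The lower bounds come from models with hidden signs whose posterior law can be computed exactly.

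We use Freedman's inequality [5]. If $(X_j)$ is a martingale starting at zero, with increments bounded in absolute value by $b$ and with sums of conditional variances $V_j$, then
$$\Pr[\exists j:\ |X_j|\ge x,\ V_j\le v]\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big). \tag{9}$$

### A.1 Proof of Theorem 1

Let $\mathcal F_{i-1}$ be generated by $U_1,\dots,U_{i-1}$ and $t_1,\dots,t_i$. Given $\mathcal F_{i-1}$, the vertex $U_i$ has law $P_i$ under $M_0$ and law $Q_i=q_{t_i}$ under $M_1$. Fix a $\beta$-scale and put
$$h=\frac\beta K,\qquad \alpha=\frac{hn}K,\qquad e_i=Q_i-P_i,\qquad \chi_i=\sum_{v<t_i}\min\Big\{\frac{e_i(v)^2}{\sigma_i(v)},\ 4|e_i(v)|\Big\}.$$
Then $h\le1$, $\chi_i\le8$, and $\alpha$ is the alarm threshold. For $0\le\lambda\le2$, both terms of the minimum are at least $2\lambda|e_i(v)|-\lambda^2\sigma_i(v)$. Therefore
$$\sum_{i\le N}\chi_i\ge4\lambda D_n-\lambda^2\sum_{i\le N}\|\sigma_i\|_1. \tag{10}$$
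Let $i(t)$ be the last edge of step $t$, and define
$$\Lambda=\sum_{t=2}^{n-1}t\,\langle x_t,\tilde g_{i(t)}\rangle .$$
Constants in this subsection depend only on $m$ and $L$.

**Proposition 5.** *Let $M_0$ be $L$-slow, $K\ge\max\{2,L\}$ and $n\ge K^3$. There are constants $c,C_1>0$ such that any $\beta$-scale raises an alarm with $\Pr_0$-probability at most $2e^{-c\beta n/K^3}$. For any $M_1$, outside an event of $\Pr_1$-probability at most $4e^{-c\beta n/K^3}$, the absence of an alarm implies*
$$\sum_{i\le N}\chi_i\le\Lambda+2hJ_n+C_1hn\qquad\text{and}\qquad\sum_{i\le N}g_i(U_i)\le C_1hn. \tag{11}$$

We first bound the size of the bets.

**Lemma 6.** *On every trajectory,*
$$0\le g_i\le\tilde g_i\le1,\qquad0\le b_i\le h,\qquad0\le\tilde b_i\le2h,\qquad\langle P_i,g_i\rangle\le(1+L)h.$$

*Proof.* We use induction. By (3), $0\le w_i\le1-g_i$ and $w_iP_i\le\beta/t_i$. The first inequality gives the bounds on $g_i$ and $\tilde g_i$. The second gives $b_{i+1}\le(t_ih+\beta)/(t_i+K)=h$. It also gives $\tilde b_i\le2h$, because $w_i=0$ unless $t_i\ge K$.

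Since $M_0$ is slow and $0\le\tilde g_i\le1$,
$$\langle P_{i+1},\tilde g_i\rangle\le\langle P_i,\tilde g_i\rangle+L/t_i\le\langle P_i,g_i\rangle+(\beta+L)/t_i .$$
Multiplying by $t_i/(t_{i+1}+K)$ and using $\beta+L\le(1+L)hK$ proves the last bound. ∎

*Proof of Proposition 5.* Lemma 6 gives $|\phi_i|\le1$ and $\phi_i^2\le g_i+h$. Under $M_0$, the process $T_j$ is a martingale with increments bounded by $2$ and conditional variances at most $(2+L)h$. Apply (9) with $x=\alpha$ and $v=(2+L)hmn$. As $\alpha^2/(hn)=\beta n/K^3$, the first claim follows.

From now on we work under $M_1$. If there is no alarm, then
$$\sum_{i\le N}g_i(U_i)=T_N+\sum_{i\le N}\big(\langle P_i,\phi_i\rangle+b_i(U_i)\big)\le\alpha+(2+L)hN,$$
which is the second inequality in (11). We prove the first in four steps.

*Step 1: the accumulated drift is small.* Let $a_i=\langle e_i,\phi_i\rangle$ and $B_j=\sum_{i\le j}a_i$. Then $|a_i|\le2$, and $T_j-B_j$ is a martingale with increments bounded by $2$. By Lemma 6,
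$$\langle Q_i,g_i\rangle=a_i+\langle e_i,b_i\rangle+\langle P_i,g_i\rangle\le a_i+(2+L)h. \tag{12}$$
Hence the conditional variances of this martingale sum to $V_j\le B_j+(3+L)hj$.

Suppose that there is no alarm, and that $j\le N$ is the first index with $|B_j|\ge2\alpha$. Then $|T_j-B_j|\ge\alpha$, while $V_j\le2\alpha+2+(3+L)hmn=O(hn)$. By (9), this has probability at most $2e^{-c\beta n/K^3}$. We discard this event. Using (12) again, the absence of an alarm now implies
$$\max_{j\le N}|B_j|<2\alpha,\qquad\sum_{i\le N}\langle P_i+Q_i,g_i\rangle=O(hn). \tag{13}$$

*Step 2: telescoping.* Define
$$y_i=t_i\langle e_i,\,w_i(\mathbf 1_{U_i}-P_i)\rangle,\qquad \ell_i=t_i\langle e_i-e_{i+1},\,\tilde g_i-\tilde b_i\rangle .$$
The recursion (4) gives
$$(t_{i+1}+K)\,a_{i+1}=t_ia_i+y_i-\ell_i .$$
By (13), the last $\lceil n/K\rceil$ of the terms $a_1,\dots,a_N$ sum to less than $4\alpha$. So one of them, say $a_\tau$, is at most $4h$. Summing the recursion and using $a_1=0$, we get
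$$\sum_{i<\tau}(y_i-\ell_i)=t_\tau a_\tau+KB_\tau\le6hn. \tag{14}$$

*Step 3: the gains $y_i$.* If $t_i<K$, then $y_i=\ell_i=0$, and we set $y_i'=0$. Otherwise let $z_i=e_i/\sigma_i$, so that $z_i\ge-\beta$ and
$$y_i=(1-g_i(U_i))\,z_i(U_i)-\langle P_i,(1-g_i)z_i\rangle .$$
Define $y'_i\le y_i$ by replacing $z_i(U_i)$ in the first term with $\min\{z_i(U_i),\beta+4\}$.

We claim that, at each vertex,
$$Q_i\min\{z_i,\beta+4\}-P_iz_i\ge\min\{e_i^2/\sigma_i,\ 4|e_i|\}.$$
If $z_i\le\beta+4$, the left side equals $e_i^2/\sigma_i$. Otherwise $Q_i\ge e_i>0$ and $P_iz_i\le\beta e_i$, so it is at least $4e_i$. Multiplying the claim by $1-g_i$ and summing over vertices gives
$$\mathbb E_1[y_i'\mid\mathcal F_{i-1}]\ge\chi_i-4\langle P_i+Q_i,g_i\rangle\qquad(t_i\ge K).$$

The differences $y_i'-\mathbb E_1[y'_i\mid\mathcal F_{i-1}]$ are bounded by $2\beta+4\le6\beta$. By (9), all their partial sums up to index $mn$ lie in $[-hn,hn]$, except with probability $2e^{-cn/K^2}\le2e^{-c\beta n/K^3}$. We discard this event too. The bound holds for all indices at once, so it applies at $\tau-1$.

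At most $mK+\lceil n/K\rceil=O(hn)$ indices $i\le N$ have $t_i<K$ or $i\ge\tau$. Together with (13), this yields
$$\sum_{i\le N}\chi_i\le\sum_{i<\tau}y_i'+O(hn). \tag{15}$$

*Step 4: the losses $\ell_i$.* For $i<\tau$, we have $\ell_i=0$ unless $i=i(t)$ for some $K\le t\le n-1$. Consider such an $i$. By (6),
$$(e_i-e_{i+1})(v)\le x_{t,v}+\frac Lt\,(P_i+Q_i)(v)\qquad(v<t). \tag{16}$$
Since $\tilde g_i$ is supported on $[t-1]$,
$$t\langle e_i-e_{i+1},\tilde g_i\rangle\le t\langle x_t,\tilde g_i\rangle+L\langle P_i+Q_i,g_i\rangle+L\,\big((P_i+Q_i)w_i\big)(U_i).$$
Now $(P_i+Q_i)w_i=2P_iw_i+(1-g_i)z_i/t$. At $U_i$, this is at most $2h+(5\beta+y_i-y_i')/K$. As $K\ge L$, the last term in the display is at most $7Lh+y_i-y_i'$.

At the new vertex, $(e_i-e_{i+1})(t)\le p_{t+1,t}\le L/t$ by slowness. With (16), the positive part of $e_i-e_{i+1}$ therefore has total mass at most $\|x_t\|_1+3L/t$. Its negative part has the same mass, because the entries sum to zero. By Lemma 6,
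$$-t\langle e_i-e_{i+1},\tilde b_i\rangle\le2h\,(t\|x_t\|_1+3L).$$
Summing these bounds and using (13), we obtain
$$\sum_{i<\tau}\ell_i\le\Lambda+2hJ_n+\sum_{i<\tau}(y_i-y_i')+O(hn).$$
With (14), this gives $\sum_{i<\tau}y_i'\le\Lambda+2hJ_n+O(hn)$. Now (15) completes the proof. ∎

We can now finish the proof of Theorem 1. By enlarging $C$, we may assume $K\ge\max\{L,4m/\varepsilon\}$. We may also assume $n\ge K^3$, since otherwise the claim is trivial. The failure probabilities in Proposition 5, summed over $\beta=1,2,4,\dots$, total $O(e^{-cn/K^3})$. This proves the bound under $M_0$.

Under $M_1$, suppose that no exceptional event occurs, that the test accepts, and that $D_n\ge\rho_n+\varepsilon n$. Put $d=D_n/N\le1$ and $\eta=\varepsilon/m$. Since $N\le mn$, we have $d\ge\eta$ and
$$J_n=4\rho_n^2/N\le4(d-\eta)^2N\le4mn.$$
Let $\beta$ be the power of two in $[2d/\eta,4d/\eta)$, which is among those used by the algorithm. Its scale has $\|\sigma_i\|_1\le1+1/\beta$. So (10) with $\lambda=2d$ gives $\sum_i\chi_i\ge4d^2(1-1/\beta)N$. Since $N\ge n/2$,
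$$\sum_{i\le N}\chi_i-J_n\ge4N\Big(2d\eta-\eta^2-\frac{d^2}\beta\Big)\ge2Nd\eta\ge\frac{\beta\eta^2n}4 .$$
On the other hand, $\Lambda\le J_n$ by Lemma 6, so (11) bounds the left side by $(8m+C_1)\beta n/K$. This is a contradiction once $K>4m^2(8m+C_1)\varepsilon^{-2}$. ∎

### A.2 Proof of Theorem 2

From here on $m=1$, and we index edges by time, so $U_t$ is the vertex chosen by vertex $t$.

All our lower bounds use the following construction. Take signs $\theta_j\in\{-1,1\}$ indexed by a countable set of labels. At time $t$, specify:

- a positive distribution $\bar q_t$ on $[t-1]$;
- disjoint ordered pairs $(v_j,v_j')$ in $[t-1]$, with distinct labels $j$;
- amplitudes $a_{t,j}\ge0$, equal to zero for labels not in use.

These may depend on $G_{t-1}$ but not on $\theta$. Starting from $\mu_{2,j}=0$, define
$$q_t^\theta=\bar q_t+\sum_ja_{t,j}(\theta_j-\mu_{t,j})(\mathbf 1_{v_j}-\mathbf 1_{v_j'}), \tag{17}$$
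$$\mu_{t+1,j}=\mu_{t,j}+\frac{a_{t,j}(1-\mu_{t,j}^2)}{\bar q_t(U_t)}\,(\mathbf 1_{v_j}-\mathbf 1_{v_j'})(U_t). \tag{18}$$

**Lemma 7.** *Suppose that $q_2^\theta,\dots,q_t^\theta$ are positive for all $\theta$ and all trajectories. Draw independent uniform signs and grow the graph by (17). Then $G_t$ has the law generated by $\bar q$. Given $G_t$, the signs are independent with means $\mu_{t+1,j}$. In particular, $|\mu_{t+1,j}|\le1$.*

*Proof.* By induction, given $G_{t-1}$ the signs are independent with means $\mu_{t,j}$. Averaging (17) shows that $U_t$ has conditional law $\bar q_t$. The likelihood $q_t^\theta(U_t)$ involves at most one sign, so independence is preserved. Bayes' rule and $\mathbb E[\theta_j(\theta_j-\mu_{t,j})\mid G_{t-1}]=1-\mu_{t,j}^2$ give (18). ∎

Fix $0<A\le1/20$. Let pair $j$ be $(2j-1,2j)$, in use from time $2j+1$, and put
$$A_{t,j}=\min\Big\{A,\ \Big(\log\frac t{2j+1}\Big)_+\Big\},\qquad a_{t,j}=\frac{A_{t,j}}{t-1}.$$
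Note that $|A_{t+1,j}-A_{t,j}|\le1/t$. Say that a vertex has *bias* $u$ at time $t$ if its probability is $(1+u)/(t-1)$. Unpaired vertices get bias zero. Let $\bar q_t$ give pair $j$ the biases $\pm A_{t,j}(\mu_{t,j}-\nu_{t,j})$, so that $q_t^\theta$ gives it the biases $\pm A_{t,j}(\theta_j-\nu_{t,j})$. We choose $\nu$ as follows.

- For part (a), $\nu_{2,j}=0$, and $\nu_{t+1,j}$ is the point closest to $\mu_{t+1,j}$ within distance $1/(At)$ of $\nu_{t,j}$.
- For part (b), $\nu\equiv0$.

Inductively, $|\mu|,|\nu|\le1$ and all biases are at most $2A\le1/10$ in absolute value. So Lemma 7 applies at all times.

*Membership in $\mathcal C$.* Let $Y_{t,v}$ record the label $v$ and the edges received so far by its pair. Conditions 1–3 then hold for $q^\theta$ and $\bar q$. In one step, each bias of $q^\theta$ changes by at most $2/t+A/(At)=3/t$. This makes $q^\theta$ $5$-steady, because
$$q^\theta_{t+1,v}/q^\theta_{t,v}\ge(1-1/t)(1-4/t)\ge1-5/t.$$
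The increase of a probability is at most $1/t$ times the increase of its bias. So an unchosen vertex gains at most $3/t^2\le4q^\theta_{t,v}/t$. For $t\ge3$, a chosen vertex gains at most $0.2/t$ and has probability at most $0.55$; for $t=2$ it gains nothing. Thus condition 4 holds with $c_1=4$ and $c_2=1/2$.

*Distortion.* Let $M_0$ be UA in part (a) and the model $\bar q$ in part (b). Pair $j$ contributes $A_{t,j}|\theta_j-\xi_{t,j}|/(t-1)$ to $d_{TV}(p_t,q_t^\theta)$, where $\xi=\nu$ in (a) and $\xi=\mu$ in (b). By (18), each edge received by pair $j$ moves $\mu_{\cdot,j}$ by at most $A/(1-2A)\le2A$. Also $|\nu_{t,j}|\le\max_{t'\le t}|\mu_{t',j}|$. Hence $\sum_j|\xi_{t,j}|\le2At$ in both cases. At least $((1-A)t-3)/2$ pairs have $A_{t,j}=A$. It follows that $d_{TV}(p_t,q^\theta_t)\ge\frac A2(1-5A-3/t)$, and so
$$D_n\ge\frac A2\big((1-5A)(n-1)-3\log n\big) \tag{19}$$
on every trajectory.

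*Part (a).* Take $A=4\varepsilon$. For $n\ge100$, (19) gives $D_n\ge An/4=\varepsilon n$. Example 2 gives $\rho_n=0$. Let $\overline{\Pr}$ be the law of $G_n$ under $\bar q$, and put
$$\zeta_{t,j}=|\mu_{t,j}-\nu_{t,j}|,\qquad \Sigma_j=\sum_{t=2j+1}^n\frac{\mathbb E_0\,\zeta_{t,j}^2}{t-1},\qquad H_j=\sum_{t=2j+1}^n\frac1{t-1}.$$
By the chain rule,
$$\mathrm{KL}\big({\Pr}_0\,\|\,\overline{\Pr}\big)=\sum_{t=2}^n\sum_j\frac{\mathbb E_0[-\log(1-A_{t,j}^2\zeta_{t,j}^2)]}{t-1}\le2A^2\sum_j\Sigma_j .$$

Fix $j$ and drop it from the notation for $\zeta$. Let $I_t$ indicate that $U_t$ lies in pair $j$. Under $M_0$ this has conditional probability $2/(t-1)$ for $t\ge2j+1$. By construction,
$$\zeta_{t+1}\le\Big(\zeta_t+2AI_t-\frac1{At}\Big)_+ .$$
Whether or not $\zeta_{t+1}$ vanishes, this implies
$$\zeta_{t+1}^3+\frac3{At}\,\zeta_{t+1}^2\le(\zeta_t+2AI_t)^3\le\zeta_t^3+12AI_t(\zeta_t^2+4A^2).$$
Take expectations and sum over $2j+1\le t\le n$. Since $\zeta_{2j+1}=0$,
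$$\frac3A\,\Sigma_j\le24A\,\Sigma_j+96A^3H_j .$$
Hence $\Sigma_j\le48A^4H_j$. As $\sum_jH_j\le n/2$, the divergence is at most $48A^6n=\kappa$.

By Lemma 7, the risk of any test is at least $1-d_{TV}(\Pr_0,\overline{\Pr})$. Part (a) follows from the standard inequalities $d_{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-d_{TV}\ge\frac12e^{-\mathrm{KL}}$ [8, Chapter 2].

*Part (b).* By Lemma 7, $\Pr_0$ is a mixture of the alternatives, so every test has risk at least $1$. Under $M_0$, the update (18) raises the bias of the chosen vertex by at most $A^2/(1-A)$, and raises no other bias. The change in $A_{t,j}$ contributes at most $1/t$. Therefore
$$p_{t+1,v}-p_{t,v}\le\frac1{t^2}+\frac{A^2}{(1-A)t}\,\mathbf 1\{v=U_t\}\quad(v<t),\qquad p_{t+1,t}=\frac1t .$$
So $M_0$ is $5$-slow, and it satisfies condition 4 by the argument above. Since $1/t^2\le5p_{t,v}/t$, inequality (7) gives $t\|x_t\|_1\le A^2/(1-A)$. Hence
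$$\rho_n\le\frac{An}{2\sqrt{1-A}}.$$
Choose $A$ with $(1-5A)\sqrt{1-A}>\lambda$ and compare with (19). ∎

### A.3 Proof of Theorem 3 and Corollary 4

Since $1\le f(k)\le k$ and $0\le\nabla f\le1$, we have
$$t-1\le Z_t\le2(t-1),\qquad1\le Z_{t+1}-Z_t\le2,\qquad s^2\le f,\qquad s\le f.$$
In particular $Z_t/Z_{t+1}\ge1-2/t$, so $M_0$ is $2$-steady and hence $2$-slow.

*Part (a).* As before, we may assume $K\ge L$ and $n\ge K^3$. Write $k_t=\deg_{t-1}(U_t)$ and $\psi=\sqrt{\nabla f/f}\in[0,1]$. Under $M_0$, the conditional mean of $\psi(k_t)$ is $2r_t$. Take $\beta=1$ and
$$\sigma_t(v)=\frac{(s/\varepsilon+2f)(\deg_{t-1}(v))}{Z_t}.$$
This satisfies (3), and $\|\sigma_t\|_1=2r_t/\varepsilon+2$. The test rejects if this scale raises an alarm or if
$$\sum_{t=2}^n\psi(k_t)\ge2R_n+\varepsilon n .$$
By (9), the latter event has $\Pr_0$-probability at most $2e^{-\varepsilon^2n/4}$. With Proposition 5, this gives the bound under $M_0$.

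If $M_1$ is $L$-steady, then (7) gives $x_{t,v}\le\mathbf 1\{v=U_t\}\nabla f(k_t)/Z_{t+1}$. Hence $t\|x_t\|_1\le1$ and $J_n\le n$. Moreover,
$$t\langle x_t,\tilde g_t\rangle\le g_t(U_t)+\frac{\nabla f(k_t)}{Z_t\,\sigma_t(U_t)}\le g_t(U_t)+\varepsilon\psi(k_t).$$
Suppose that the test accepts and that the exceptional event of Proposition 5 does not occur. Then (10) with $\lambda=\varepsilon$, together with (11), gives
$$4\varepsilon D_n-2\varepsilon R_n-2\varepsilon^2n\le\varepsilon(2R_n+\varepsilon n)+(2C_1+2)\,n/K .$$
For $K>(2C_1+2)\varepsilon^{-2}$, this forces $D_n<R_n+\varepsilon n$.

*Part (b).* Fix $0<\eta<1/4$. Let $n_0=\lceil\eta^{-2}\rceil$ and $n_{l+1}=n_l+\lceil\eta n_l\rceil$. Epoch $l$ consists of the times $n_l\le t<n_{l+1}$. For $n_l\le t\le n_{l+1}$, put
$$\omega_t=(1-\eta)\min\Big\{1,\ \frac{t-n_l}{\eta^2n_l},\ \frac{n_{l+1}-t}{\eta^2n_l}\Big\}.$$

No pairs are used before time $n_0$. At the start of each epoch, pair vertices of equal degree by a fixed rule, leaving at most one vertex of each degree unpaired. Label each pair by its epoch and first vertex. Apply (17) and (18) with $\bar q=p$, giving amplitude $\omega_ts(k)/Z_t$ to a pair whose initial common degree is $k$. We check that $q^\theta$ is positive and steady, and then bound its distortion.

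Consider the first vertex $v$ of such a pair. The second is handled in the same way, with $(\theta,\mu)$ replaced by $(-\theta,-\mu)$. Drop the label and write $d_t=\deg_{t-1}(v)\ge k$. Then $q^\theta_{t,v}=W_t/Z_t$, where
$$W_t=f(d_t)+\omega_ts(k)(\theta-\mu_t).$$
This formula also holds at $t=n_{l+1}$, where $\omega_t=0$.

Assume inductively that positivity holds through time $t$, so that $|\mu_t|,|\mu_{t+1}|\le1$. The mean $\mu$ increases only when $v$ is chosen, and then by at most $s(k)/f(d_t)$. Since $s$ is nondecreasing, $s(k)^2/f(d_t)\le\nabla f(d_t)$. In all cases, therefore,
$$s(k)(\mu_{t+1}-\mu_t)\le f(d_{t+1})-f(d_t). \tag{20}$$
Summing (20) from the start of the epoch gives $s(k)\mu_{t+1}\le f(d_{t+1})-f(k)$. The right side is nonnegative, so
$$W_{t+1}\ge f(k)-\omega_{t+1}s(k)\ge\eta f(k)>0 .$$
This completes the induction. By Lemma 7, $\Pr_0$ is a mixture of the laws of the models $q^\theta$.

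Using (20) again, with $s(k)\le f(k)\le W_t/\eta$ and $t\le2n_l$,
$$W_{t+1}-W_t\ge-2s(k)\,|\omega_{t+1}-\omega_t|\ge-\frac{4W_t}{\eta^3t}.$$
Weights of unpaired vertices do not decrease. So each $q^\theta$ is $L$-steady with $L=2+4\eta^{-3}$.

It remains to bound $D_n$. At a time $t$ in epoch $l$, let $E_t\subseteq[t-1]$ consist of the vertices that are unpaired or whose pair has already received an edge in this epoch. A graph with degree sum at most $2t$ has at most $2\sqrt t$ distinct degrees. Each step adds at most three vertices to $E_t$, so $|E_t|\le2\sqrt t+3\eta t$. By Cauchy–Schwarz and $s^2\le f$,
$$\sum_{v\in E_t}s(\deg_{t-1}(v))\le\sqrt{|E_t|\,Z_t}.$$
Pairs outside $E_t$ have $\mu_t=0$ and still have their initial degrees. Since $r_t\le1/2$, whenever $\omega_t=1-\eta$ we get
$$d_{TV}(p_t,q_t^\theta)\ge(1-\eta)\Big(r_t-\tfrac12\sqrt{|E_t|/Z_t}\Big)\ge r_t-O\big(\sqrt\eta+t^{-1/4}\big).$$
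Epoch $l$ contains at most $3\eta^2n_l$ times with $\omega_t<1-\eta$, and $\sum_{l:\,n_l\le n}n_l\le2n/\eta$. So the last display covers all but $n_0+6\eta n$ of the times up to $n$. Hence, with absolute implied constants,
$$D_n\ge R_n-O\big(\sqrt\eta\,n+n^{3/4}+n_0\big).$$
Taking $\eta$ to be a small multiple of $\varepsilon^2$ proves part (b). ∎

*Proof of Corollary 4.* Here $f(k)=k$ and $s(k)=\sqrt k$. Vertices of degree above $k$ contribute at most $2t/\sqrt k$ to $\sum_v\sqrt{\deg_t(v)}$. So (2) implies that $R_n/n\to\rho^*$ almost surely under $M_0$.

If $D>\rho^*$, take $\varepsilon=\min\{1,(D-\rho^*)/2\}$ and $K=n^{1/4}$. Use the test of Theorem 3(a), and also reject when $R_n>(\rho^*+\varepsilon)n$. The probability of false rejection tends to zero. An accepted trajectory with $D_n\ge Dn$ has $D_n\ge R_n+\varepsilon n$, so the probability of acceptance tends to zero under every $D$-far steady model.

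If $D<\rho^*$, use the family of Theorem 3(b) with $\varepsilon<\rho^*-D$. Its mixture is $\Pr_0$, so for almost every $\theta$ we have $R_n/n\to\rho^*$ almost surely under $q^\theta$. Thus almost every $q^\theta$ is $D$-far. Suppose that a sequence of tests has $\Pr_0[\text{reject}]\to0$. Then its power, averaged over $\theta$, tends to zero. By Fatou's lemma, its power against almost every $q^\theta$ has lower limit zero. ∎
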